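# On the Memory of Channel-Oblivious Relays in Deterministic Two-Way Diamond Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the binary linear deterministic two-way diamond channel with $N$ relays when the end nodes know the channel gains and the relays do not. Each relay computes its transmission from its last $m$ received symbols. We show that the least $m$ for which a single relay scheme achieves the capacity region for all gains lies between $N$ and $5N/3+8$. The lower bound allows nonlinear and time-varying relays. The upper bound uses time-invariant linear relays, obtained by a probabilistic argument, and requires no bound on the gains. For two relays the answer is exactly $m=2$, with an explicit scheme. For time-invariant linear relays and $5\le m\le N$, the smallest worst-case rate loss lies between $\lceil\sqrt{N/m}\rceil-1$ and $15\sqrt{(N/m)\log(2N/m)}$ bits. Finally, two oblivious relays that only reorder and repeat bits cannot guarantee more than $12/13$ of the capacity, whatever their memory.

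## I. Introduction

The study of two-way channels goes back to Shannon [1], and that of the diamond channel to Schein and Gallager [2]. In the linear deterministic model of Avestimehr, Diggavi and Tse [3], relaying can often be made very simple. Relays that route signal levels achieve the one-way capacity [4], [5], and the same holds for two-way communication through one relay [6]. In these constructions the routing is chosen according to the channel gains.

Ashraphijuo, Aggarwal and Wang [7] showed that both cut-set bounds of the deterministic two-way diamond channel with two relays are achievable together. Their starting point is *reverse amplify-and-forward*, in which a relay retransmits its received levels in the opposite order. This rule needs no channel knowledge, and with one relay it is always optimal. With two relays it fails for some gains, and [7] supplements it with eight further strategies, and combinations of them, selected according to the gains. In this paper we ask how far relaying without channel knowledge can be taken, and how much memory it needs.

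Existing methods answer this question when the memory may grow. Random linear maps on increasingly long blocks approach the cut-set bound [3]. For a finite family of networks, one code over a large enough field serves every member. This is the robust coding argument of Koetter and Médard [8], carried over to deterministic relay networks in [9]. For $N$ relays and gains at most $n$, it gives blocks of length $O(N\log n)$. The universal convolutional codes of Ho, Jaggi, Vyetrenko and Xia [10] need no global network parameters, but their filters lengthen as the network grows. To our knowledge, no earlier scheme attains the exact capacity for all gains with a fixed amount of memory, even for two relays.

We show that such schemes exist, and we determine the memory they need to within a factor $5/3$ and an additive constant. For two relays, one relay can keep reverse amplify-and-forward while the other applies Pascal's matrix modulo two with one extra delay. This single scheme covers every case of [7], and its memory is optimal. For $N$ relays, memory $N$ is necessary and memory less than $5N/3+8$ is sufficient. Memory $4N+6$ suffices even in the lower-triangular model of Niesen and Maddah-Ali [11], which keeps the fine binary digits of the gains. There the large-field argument would give blocks of length $O(Nn)$. We also bound the loss of time-invariant linear relays with less memory, and show that reordering and repetition cannot be made oblivious without losing a constant fraction of the capacity.

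The difficulty is that infinitely many channels must be served with coefficients from a finite set. A random square matrix over a fixed finite field is singular with probability bounded away from zero, so a union bound over channels diverges. We instead use polynomials of bounded degree in the delay operator. We isolate an event that must occur for some channel if any channel loses rank, and prove that its probability decays exponentially in the number of levels.

Two ingredients have precedents. Bit reversal and Pascal matrices appear in universal codes for parallel fading channels [12], [13]. Our probability estimate compares the random rows with more concentrated ones, an idea that Kahn, Komlós and Szemerédi [14] used for random sign matrices; see [15] for finite fields. Here the comparison must also respect a prescribed pattern of zeros.

Section II gives the model and the results. Section III treats two relays. Sections IV and V prove the lower and upper bounds on the memory. Section VI considers shorter memory, Section VII considers reordering and repetition, and Section VIII lists what remains open. Two probability estimates are proved in Appendices A and B. Logarithms are to base two.

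## II. Oblivious Relaying in the Deterministic Two-Way Diamond Channel

### A. Channel Model

Nodes $A$ and $B$ exchange independent messages through full-duplex relays $1,\dots,N$. There is no link between $A$ and $B$ or between two relays. We write a transmitted symbol as a binary series $X=\sum_{s\ge0}x_sz^{-s}$, with $x_0$ the most significant bit. A channel gain is a polynomial $h\in\mathbb F_2[z]$. At each time,

$$
Y_i=[h_{Ai}X_A+h_{Bi}X_B]_+,\qquad Y_u=\Big[\sum_{i=1}^Nh_{iu}X_i\Big]_+,\quad u\in\{A,B\},
$$

where $[\cdot]_+$ discards the negative powers of $z$. The coefficient $y_r$ of $z^r$ in a received symbol is its level $r$. Thus received levels are counted from the bottom and transmitted levels from the top.

A link with gain $h_{uv}$ carries $n_{uv}=1+\deg h_{uv}$ levels, with $n_{uv}=0$ if $h_{uv}=0$. Only the top $n_{uv}$ transmitted bits affect it. In the *shift model* every nonzero gain is a monomial $z^{n_{uv}-1}$. This is the channel of [3], [7]. In the *lower-triangular model* [11] the gains are arbitrary polynomials.

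The end nodes know all the gains and the relay rules, and may adapt their inputs to their past outputs. A rate pair is achievable if, for every $\epsilon>0$ and all sufficiently large block lengths, some code has rates within $\epsilon$ of it and error probability at most $\epsilon$. The cut-set bound [16] gives

$$
R_A\le C_{AB}\triangleq\min_{S\subseteq\{1,\dots,N\}}\Big(\max_{i\notin S}n_{Ai}+\max_{i\in S}n_{iB}\Big),\tag{1}
$$

where an empty maximum is zero. Exchanging $A$ and $B$ gives $R_B\le C_{BA}$. For $N=2$ these are the bounds in [7, Theorem 1].

### B. Relay Schemes

An *oblivious scheme with memory $m$* specifies $X_i(t)$ as a deterministic function of $Y_i(t-1),\dots,Y_i(t-m)$, where symbols before time one are zero. The function may use every received level. It may depend on $N$, $i$ and $t$, but not on the gains. Symbol-by-symbol relaying is the case $m=1$.

A scheme has *loss at most $L$* if, for every choice of gains, the end nodes can achieve $((C_{AB}-L)^+,(C_{BA}-L)^+)$ through it. A scheme with zero loss is *universal*.

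Let $D$ be the delay operator and let $K=\mathbb F_2(D)$. Let $\mathcal P_m$ be the set of binary polynomials in $D$ of degree less than $m$. An oblivious scheme with memory $m$ is *linear time-invariant* (LTI) if the bit sequences at relay $i$ satisfy

$$
x_s(D)=D\sum_{r\ge0}y_r(D)\,G_i(r,s),\qquad s\ge0,
$$

for a fixed array $G_i$ with entries in $\mathcal P_m$. On any channel the sum is finite. Reverse amplify-and-forward is $G_i(r,s)=\mathbf 1\{r=s\}$.

### C. Main Results

**Theorem 1.** *In the shift model with two relays, the LTI scheme*

$$
G_1(r,s)=\mathbf 1\{r=s\},\qquad G_2(r,s)=D\binom{r+s}{s}\bmod 2\tag{2}
$$

*is universal. It has memory two.*

**Theorem 2.** *Let $N\ge1$.*

*(a) In either model, every universal oblivious scheme has memory at least $N$.*

*(b) There is a universal LTI scheme with memory $2\lceil5N/6\rceil+6$ in the shift model, and one with memory $4N+6$ in the lower-triangular model.*

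**Theorem 3.** *Let $L(N,m)$ be the least loss of an LTI scheme with $N$ relays and memory $m$. In the shift model, for $5\le m\le N$,*

$$
\Big\lceil\sqrt{N/m}\,\Big\rceil-1\;\le\;L(N,m)\;\le\;15\sqrt{\frac Nm\log\frac{2N}m}.
$$

*The lower bound holds for every $m\ge1$. In the lower-triangular model, $L(N,m)\ge\lceil N/m\rceil-1$ for every $m\ge1$.*

A *rearranging scheme* is one in which each bit sent by a relay is either zero or a copy of one bit that it received earlier. The schedule may vary with time and reach arbitrarily far back, but it depends on neither the gains nor the data.

**Theorem 4.** *Fix a rearranging scheme for two relays and an integer $k\ge1$. There is a shift channel with $C_{AB}\in\{k,2k,3k\}$ on which every rate achievable through the scheme satisfies $R_A\le\frac{12}{13}C_{AB}$.*

### D. The Transfer Matrix

A *configuration* is a list of gains $(h_i,g_i)_{i=1}^N$ for one direction, for example $h_i=h_{Ai}$ and $g_i=h_{iB}$. Let $a_i$ and $b_i$ be their numbers of levels, and let $C$ be the corresponding bound (1). Write $h[j]$ for the coefficient of $z^j$ in $h$. Under an LTI scheme, source level $j$ reaches destination level $k$ through the filter $D\,M[j,k]$, where

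$$
M[j,k]=\sum_{i=1}^N\sum_{r,s\ge0}h_i[j+r]\,G_i(r,s)\,g_i[s+k].\tag{3}
$$

The term of relay $i$ vanishes unless $j<a_i$ and $k<b_i$. Ranks and spans are taken over $K$ unless stated otherwise.

**Lemma 1.** *If the forward and backward matrices of an LTI scheme have ranks $\rho$ and $\rho'$, then $(\rho,\rho')$ is achievable with zero error.*

*Proof.* Node $A$ selects $\rho$ independent rows of its matrix $M$. It sends $T$ information bits on each corresponding level and zeros on the others, and then stays silent for $m$ channel uses. Node $B$ does the same with its own matrix at the same time.

Let $x(D)$ be the row vector of sequences sent by $A$. Node $B$ receives $D\,x(D)M$ plus a known function of its own transmission, which it subtracts as in [7]. Independence of the selected rows determines $x(D)$. The other direction is identical, and $T/(T+m)\to1$. ∎

An LTI scheme is therefore universal if $\operatorname{rank}M\ge C$ for every configuration.

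## III. Two Relays

*Proof of Theorem 1.* We use the classical identity

$$
\det\left[\binom{r_0+r+s}{s}\right]_{0\le r,s<c}=1,\qquad r_0\ge0.\tag{4}
$$

To see it, note that $\binom{x+s}{s}$ is a polynomial in $x$ of degree $s$ with leading coefficient $1/s!$, and that the Vandermonde determinant of $c$ consecutive integers is $\prod_{s<c}s!$.

For the scheme (2) we have $M=M_1+DM_2$ with binary $M_1$ and $M_2$. For $j<a_i$ and $k<b_i$, the entry $M_i[j,k]$ is the entry $(a_i-1-j,\;b_i-1-k)$ of the identity matrix if $i=1$, and of Pascal's matrix if $i=2$. By (4), $\operatorname{rank}M_i=\min\{a_i,b_i\}$.

In a minor of $M$ of order $c$, the constant term is the corresponding minor of $M_1$, and the coefficient of $D^c$ is that of $M_2$. Hence

$$
\operatorname{rank}M\ge\min\{a_i,b_i\},\qquad i=1,2.\tag{5}
$$

**Case 1:** *One relay has both the largest $a_i$ and the largest $b_i$.* For that relay $C\le\min\{a_i,b_i\}$, so (5) suffices.

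**Case 2:** *Neither relay has this property.* Both arrays in (2) are symmetric, so exchanging the $a_i$ with the $b_i$ transposes $M$. It also preserves $C$. We may thus assume $a_1>a_2$ and $b_1<b_2$. If $a_1\le b_1$, then (5) gives $\operatorname{rank}M\ge a_1\ge C$.

Suppose that $a_1>b_1$. The nonzero entries of $M_1$ form an identity block in rows $a_1-b_1,\dots,a_1-1$ and columns $0,\dots,b_1-1$. Put

$$
c=\min\{a_2,\;a_1-b_1,\;b_2-b_1\}.
$$

Adjoin rows $0,\dots,c-1$ and columns $b_2-c,\dots,b_2-1$ to this block. They are disjoint from its rows and columns, and by (4) the submatrix $Q$ of $M_2$ on them is nonsingular.

In the resulting square submatrix of $M$, divide the $c$ new rows by $D$ and then set $D=0$. Up to the order of rows, this leaves $\left(\begin{smallmatrix}I&0\\ *&Q\end{smallmatrix}\right)$. Therefore

$$
\operatorname{rank}M\ge b_1+c=\min\{a_2+b_1,\;a_1,\;b_2\}\ge C.
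$$

Lemma 1 completes the proof. ∎

**Example 1.** The gains $(n_{A1},n_{A2},n_{1B},n_{2B})=(4,3,3,5)$ are used in [7] to show that reverse amplify-and-forward can fail. The scheme (2) gives

$$
M=\begin{pmatrix}D&0&0&D&D\\1+D&0&D&0&D\\D&1+D&D&D&D\\0&0&1&0&0\end{pmatrix}.
$$

The minor on columns $0,1,2,4$ equals $D+D^2$, so the rate $C_{AB}=4$ is achieved.

**Remark 1.** Reverse amplify-and-forward at both relays also fails when all gains are equal and nonzero, because the two transmissions cancel. This is a boundary instance of Case 3.2 in [7], where that strategy is prescribed. By Theorem 2(a), no other pair of symbol-by-symbol rules is universal either.

## IV. The Memory Is at Least the Number of Relays

*Proof of Theorem 2(a).* Let $m<N$. For each nonempty $S\subseteq\{1,\dots,N\}$, consider the channel in which all four links of every relay in $S$ have one level and all other links are absent. It belongs to both models and has $C_{AB}=1$.

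At time $t$ the relays in $S$ all receive the same bit $U_t$. For $t>m$, node $B$ receives the bit

$$
Y_t=\sum_{i\in S}f_{i,t}(U_{t-m}^{t-1}),
$$

where the functions $f_{i,t}:\mathbb F_2^m\to\mathbb F_2$ do not depend on $S$.

Call a Boolean function *biased* if its value at a uniform input is not uniform. Since $m<N$, the vector $(f_{1,t},\dots,f_{N,t})$ at a uniform input is not uniform on $\mathbb F_2^N$. Its distribution therefore has a nonzero nontrivial Fourier coefficient. That is, $\sum_{i\in S_t}f_{i,t}$ is biased for some nonempty $S_t$.

Define

$$
\eta=\min\big\{(m-H(U))+(1-H(f(U)))\big\},
$$

where the minimum is over biased $f$ and all distributions of $U$ on $\mathbb F_2^m$. It is attained by compactness. Both terms are nonnegative and they cannot vanish together, so $\eta>0$.

Suppose that the scheme is universal, and fix $\epsilon>0$. By Fano's inequality, for all large $T$ each of these finitely many channels has a code with $H(Y^T)\ge(1-\epsilon)T$. Since $Y^T$ is a function of $U^T$, also $H(U^T)\ge(1-\epsilon)T$. Subadditivity of entropy gives

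$$
\sum_{t=m+1}^T\big(1-H(Y_t)\big)\le\epsilon T,\qquad\sum_{t=m+1}^T\big(m-H(U_{t-m}^{t-1})\big)\le m\epsilon T.
$$

For the second inequality, split the times by residue modulo $m$. Within a class the windows are disjoint, so the class contributes at most $T-H(U^T)$.

Some $S$ equals $S_t$ for at least $2^{-N}(T-m)$ of the times $t\in(m,T]$. On that channel,

$$
\eta\,2^{-N}(T-m)\le(m+1)\epsilon T.
$$

This is false for small $\epsilon$ and large $T$. ∎

## V. Memory Linear in the Number of Relays Is Sufficient

If one of $h_i,g_i$ is zero, setting both to zero changes neither $M$ nor $C$. From now on we normalize configurations in this way. For a nonzero configuration, $M$ has $p=\max_ia_i$ rows and $q=\max_ib_i$ columns, and its *size* is $n=\max\{p,q\}$. Row $j$ is supported on its first $\ell_j=\max\{b_i:a_i>j\}$ entries, and

$$
q=\ell_0\ge\ell_1\ge\dots\ge\ell_{p-1}\ge1.\tag{6}
$$

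We call $\ell_j$ the *length* of row $j$, and $C-\operatorname{rank}M$ the *deficit* of the configuration.

A matrix is *critical* if row $0$ lies in the span of the other rows and column $0$ lies in the span of the other columns. A nonzero configuration is critical if its matrix is.

**Lemma 2.** *Fix an LTI scheme and $L\ge0$. If every critical configuration has deficit at most $L$, then so does every configuration. In particular, a scheme with no critical configuration is universal.*

*Proof.* We use induction on $\sum_i(a_i+b_i)$. The zero configuration has deficit zero. Consider a nonzero configuration that is not critical, and suppose that row $0$ is outside the span of the other rows.

Replace each $h_i$ by $[h_i/z]_+$, which stays within the same model. By (3) this deletes row $0$, so the rank falls by exactly one. By (1), $C$ falls by at most one. The original deficit is thus at most the new one, which is at most $L$ by induction. If instead column $0$ is outside the span of the other columns, argue with the $g_i$. ∎

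The next lemma is the main estimate. It is proved in Appendix A.

**Lemma 3.** *Let $m\ge2$, and let the row lengths satisfy (6). Let the entries $M[j,k]$ with $k<\ell_j$ be independent and uniform on $\mathcal P_m$, and let all other entries be zero. Then, with $n=\max\{p,q\}$,*

$$
\Pr(M\text{ is critical})\le2^{-m}\theta_m^{\,n-1},\qquad\theta_m=2^{1-\lfloor m/2\rfloor}+2^{1-\lceil m/2\rceil}.
$$

**Remark 2.** No such bound holds for the probability of singularity. A triangular matrix of this kind is singular with probability $1-(1-2^{-m})^n$, which tends to one. This is why we pass to critical configurations.

*Proof of Theorem 2(b).* Choose all $G_i(r,s)$ independently and uniformly from $\mathcal P_m$, and fix a configuration. The term of relay $i$ in (3) is the $a_i\times b_i$ corner of $G_i$, multiplied on the left by $(h_i[j+r])_{j,r<a_i}$ and on the right by $(g_i[s+k])_{s,k<b_i}$. These binary matrices have ones on the antidiagonal and zeros below it, so they are invertible.

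The term is therefore uniform on $\mathcal P_m^{a_i\times b_i}$, independently for different relays. The sum of the terms is uniform on the matrices over $\mathcal P_m$ supported on the union of these rectangles. Hence $M$ has the distribution in Lemma 3.

Take $m=2d$, with $d=\lceil5N/6\rceil+3$ in the shift model and $d=2N+3$ in the lower-triangular model. We claim that there are at most $2^{(d-3)(n+1)}$ configurations of size $n$. In the lower-triangular model there are at most $4^{nN}$, which suffices. In the shift model there are at most $(n^2+1)^N$, and

$$
n^2+1\le2^{5(n+1)/6}.
$$

This inequality is checked directly for $n\le3$. From $n=3$ on, its left side grows at each step by a factor of at most $1.7<2^{5/6}$.

Since $\theta_m=2^{2-d}$, the probability that any configuration is critical is at most

$$
\sum_{n\ge1}2^{(d-3)(n+1)}\,2^{-2d-(d-2)(n-1)}=\sum_{n\ge1}2^{-n-5}=\frac1{32}.
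$$

By Lemma 2, the scheme is universal with probability at least $31/32$. ∎

## VI. Linear Relays with Shorter Memory

*Proof of Theorem 3.* The upper bound is proved in Appendix B. For the lower bounds, fix an LTI scheme and set all backward gains to zero. It is enough to find a configuration with $M=0$ and $C\ge k$, where $k\ge1$ is the claimed bound.

In the shift model let $k=\lceil\sqrt{N/m}\rceil-1$, so that $mk^2<N$. The $k\times k$ corners of $G_1,\dots,G_N$ lie in a binary vector space of dimension $mk^2$. Hence the corners indexed by some nonempty set $S$ sum to zero. Take $a_i=b_i=k$ for $i\in S$ and disconnect the other relays. Then $M=0$ and $C=k$.

In the lower-triangular model let $k=\lceil N/m\rceil-1$, so that $mk<N$. Take $g_i=z^{k-1}$ for every $i$, and let the $h_i$ range over the polynomials of degree less than $n=Nk$. The map

$$
(h_1,\dots,h_N)\mapsto M\in\mathcal P_m^{n\times k}
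$$

is $\mathbb F_2$-linear, and its kernel has dimension at least $n(N-mk)\ge Nk$. The tuples with all $a_i<k$ form a space of dimension only $N(k-1)$. Some tuple in the kernel therefore has an $a_i\ge k$. It gives $M=0$ and $C\ge k$. ∎

**Remark 3.** The two models have the same capacity formula, but differ for oblivious LTI relays. For fixed $m\ge5$, the least loss is $O(\sqrt{N\log N})$ in the shift model and $\Omega(N)$ in the lower-triangular model.

## VII. Relays That Only Reorder and Repeat

*Proof of Theorem 4.* We use seven channels, all without backward links. In six of them a single relay is connected, with $a_i=b_i\in\{k,2k,3k\}$. The seventh has

$$
(a_1,b_1)=(3k,2k),\qquad(a_2,b_2)=(2k,3k),
$$

and capacity $3k$. If the theorem fails, Fano's inequality gives an $\epsilon<1/13$ and a block length $T$ such that each of the seven channels has a code with $H(Y_B^T)\ge(1-\epsilon)C_{AB}T$.

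Divide each relay's received levels into groups of $k$, numbered $1,2,\dots$ from the bottom. Divide its transmitted levels in the same way from the top. Let $kT\,w^i_{rs}$ be the number of bits in transmitted group $s$ of relay $i$, over the $T$ channel uses, that are scheduled as copies from received group $r$. These numbers are the same on all seven channels, and $\sum_rw^i_{rs}\le1$.

First let relay $i$ be the only one connected, and omit the superscript. With $k$ levels, $Y_B^T$ is determined by the bits counted in $w_{11}$. With $2k$ levels, it is determined by received group 1 and the bits counted in $w_{21}$ and $w_{22}$. With $3k$ levels, it is determined by received groups 1 and 2 and the bits counted in $w_{31},w_{32},w_{33}$. Bounding entropy by the number of bits yields

$$
w_{11}\ge1-\epsilon,\qquad w_{21}+w_{22}\ge1-2\epsilon,\qquad w_{31}+w_{32}+w_{33}\ge1-3\epsilon.
$$

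Using $\sum_rw_{rs}\le1$, we obtain in turn

$$
\begin{aligned}
w_{21}+w_{31}&\le\epsilon,\\
w_{12}+w_{32}&\le2\epsilon+w_{21}\le3\epsilon,\\
w_{23}&\le3\epsilon+w_{31}+w_{32}\le5\epsilon+w_{31}+w_{21}\le6\epsilon.
\end{aligned}
$$

Now consider the seventh channel. The middle $k$ levels of $A$ form received group 2 at relay 1 and received group 1 at relay 2. The top $k$ levels at $B$ come from transmitted group 1 of relay 2. The bottom $k$ levels at $B$ are the sum of transmitted group 2 of relay 1 and transmitted group 3 of relay 2.

Thus $Y_B^T$ is determined by the middle levels of $A$, the middle levels of $B$, and the bits counted in $w^1_{12},w^1_{32},w^2_{21},w^2_{23}$. It follows that

$$
3(1-\epsilon)\le2+w^1_{12}+w^1_{32}+w^2_{21}+w^2_{23}\le2+10\epsilon.
$$

This forces $\epsilon\ge1/13$, a contradiction. ∎

## VIII. Conclusions

When the end nodes know the gains, the relays of a linear deterministic two-way diamond channel can achieve the capacity region without knowing them. The number of past symbols they need is $\Theta(N)$, independently of the link strengths. For the two-relay channel of [7] it is exactly two, and reordering and repetition alone do not suffice.

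The exact memory for $N\ge3$ remains open, as does an explicit construction for those $N$. Theorem 3 leaves a factor of order $\sqrt{\log(2N/m)}$ in the shift model. It gives no upper bound for $m\le4$ or for the lower-triangular model. We have not treated Gaussian channels.

## Appendix A: Proof of Lemma 3

Transposition preserves both criticality and the class of patterns (6), so we assume $n=p\ge q$. Let $u_0$ be row $0$. List the other rows as $u_1,\dots,u_{n-1}$ in order of nondecreasing length, and call their lengths $\lambda_1\le\dots\le\lambda_{n-1}$. Put $d=\lfloor m/2\rfloor$ and $e_0=(1,0,\dots,0)\in K^q$.

If $M$ is critical, then $V=\operatorname{span}(u_1,\dots,u_{n-1})$ contains $u_0$. Also, some vector with a nonzero entry in position $0$ is orthogonal to every row, so $e_0\notin V$. Writing "span" for the span of the last $n-1$ listed rows, we have

$$
\Pr(M\text{ is critical})\le\sum_{V:\,e_0\notin V}\Pr(\operatorname{span}=V)\,\Pr(u_0\in V).\tag{7}
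$$

Fix a subspace $V$ with $e_0\notin V$ that occurs with positive probability. We show that if $u_0$ is likely to lie in $V$, then $V$ can be spanned using mostly rows of low degree, and that such subspaces are rare.

**Step 1: Lowering the degree.** Let $\mathcal P_\delta^\ell$ be the set of vectors in $K^q$ whose first $\ell$ entries lie in $\mathcal P_\delta$ and whose other entries vanish. Let $E(\ell,\delta)$ be the $\mathbb F_2$-dimension of its image in $K^q/V$. A uniform element of $\mathcal P_\delta^\ell$ lies in $V$ with probability $2^{-E(\ell,\delta)}$.

For $\ell,\delta\ge1$ we have $E(\ell,\delta+1)>E(\ell,\delta)$. Otherwise the image of $\mathcal P_\delta^\ell$ would be a finite set closed under multiplication by $D$. It would then contain the images of $e_0,De_0,D^2e_0,\dots$, which are distinct because $e_0\notin V$. Consequently

$$
E(\ell,m)\ge E(\ell,d)+m-d,\qquad1\le\ell\le q.\tag{8}
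$$

Call column $k$ *good* if $V$ contains a vector $w_k\in\mathcal P_d^{k+1}$ whose entry in column $k$ is nonzero. Let $\beta$ be the number of columns that are not good. For each of these, $V\cap\mathcal P_d^{k+1}=V\cap\mathcal P_d^k$, so $E(k+1,d)=E(k,d)+d$. Since $E(\ell,d)$ is nondecreasing in $\ell$, we get $E(q,d)\ge d\beta$. By (8),

$$
\Pr(u_0\in V)\le2^{-m-d(\beta-1)}.\tag{9}
$$

**Step 2: Spanning $V$ with few rows of high degree.** Fix a realization $u_1^*,\dots,u_{n-1}^*$ that spans $V$. We construct vectors $v_1,\dots,v_{n-1}\in V$ and a set of indices $J$. At step $t$, apply the first of the following rules that is applicable.

1. If the smallest unused good column $k$ exists and satisfies $k<\lambda_t$, set $v_t=w_k$ and mark $k$ as used.
2. If some $u_\tau^*$ with $\tau\le t$ is outside $\operatorname{span}(v_1,\dots,v_{t-1})$, set $v_t=u_\tau^*$ and put $t$ in $J$.
3. Set $v_t=0$.

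Then $v_t\in\mathcal P_m^{\lambda_t}$ for $t\in J$, and $v_t\in\mathcal P_d^{\lambda_t}$ for $t\notin J$.

As long as a good column $k$ is unused, every vector chosen so far vanishes in column $k$. Indeed, rule 1 has chosen only vectors $w_{k'}$ with $k'<k$, and rule 2 has been applied only at steps with $\lambda_t\le k$. So $w_k$ is outside the span of the chosen vectors. In particular, the nonzero $v_t$ are independent.

By induction on $t$,

$$
\dim\operatorname{span}(v_1,\dots,v_t)\ge\dim\operatorname{span}(u_1^*,\dots,u_t^*).
$$

Rules 1 and 2 increase the left side by one, and under rule 3 the first span contains the second. Hence the nonzero $v_t$ form a basis of $V$.

It follows that all $q-\beta$ good columns have been used, since an unused $w_k$ would lie in $V$ but outside the span of this basis. As $\dim V\le q-1$,

$$
|J|=\dim V-(q-\beta)\le\beta-1.\tag{10}
$$

**Step 3: Changing the distribution.** Let $\Pr_J$ be the law under which $u_1,\dots,u_{n-1}$ are independent, with $u_t$ uniform on $\mathcal P_m^{\lambda_t}$ for $t\in J$ and on $\mathcal P_d^{\lambda_t}$ for $t\notin J$. Let $\mathcal E$ be the event that all these rows lie in $V$. By (8),

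$$
\Pr(\operatorname{span}=V)\le\Pr(\mathcal E)\le2^{-(m-d)(n-1-|J|)}\,{\Pr}_J(\mathcal E).\tag{11}
$$

Under $\Pr_J$ conditioned on $\mathcal E$, the rows remain independent, and $u_t$ is uniform on a finite additive subgroup of $V$ that contains $v_t$.

Start with the basis of nonzero $v_t$ and replace its members one at a time by the corresponding $u_t$. If the current list is a basis, the next replacement fails only if $u_t$ lies in the span of the other members. That span does not contain $v_t$, so it meets the group on which $u_t$ is uniform in a proper subgroup. The replacement therefore succeeds with conditional probability at least $1/2$. Thus

$$
{\Pr}_J(\mathcal E)\le2^{n-1}\,{\Pr}_J(\operatorname{span}=V).\tag{12}
$$

**Step 4: Summing.** By (9)–(12), the term of $V$ in (7) is at most

$$
2^{-m}\,2^{n-1}\,2^{-d|J|}\,2^{-(m-d)(n-1-|J|)}\,{\Pr}_J(\operatorname{span}=V),
$$

where $J$ is the set constructed for $V$. Group the subspaces according to $J$. For a fixed $J$, the probabilities $\Pr_J(\operatorname{span}=V)$ sum to at most one. Summing over $J\subseteq\{1,\dots,n-1\}$ gives

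$$
\Pr(M\text{ is critical})\le2^{-m}\big(2^{1-d}+2^{1-(m-d)}\big)^{n-1}.
$$

This is the claimed bound. ∎

## Appendix B: The Upper Bound in Theorem 3

Choose the arrays at random as in Section V. Put

$$
x=\frac Nm\ge1,\qquad n_0=\lceil2^{14}x^2\rceil,\qquad\Lambda=\log(n_0+1),\qquad\kappa=\Big\lceil\max\{\sqrt{8x\Lambda},\,\Lambda\}\Big\rceil.
$$

The number of shift configurations of size at most $n$ is at most $(n^2+1)^N\le2^{2mx\log(n+1)}$.

**Large configurations.** For $m\ge5$ we have $\theta_m\le2^{-m/13}$. Indeed, $\theta_5=3/4$, and $\theta_m\le2^{-(m-5)/2}$ for $m\ge6$. By Lemma 3, a configuration of size $n$ is critical with probability at most $2^{-mn/13}$.

For $n>n_0$ we have $x\le\sqrt n/128$ and $\log(n+1)\le2\sqrt n$. There are therefore at most $2^{mn/32}$ configurations of size $n$. The probability that some configuration larger than $n_0$ is critical is at most

$$
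\sum_{n>n_0}2^{-mn(1/13-1/32)}\le\sum_{n>2^{14}}2^{-n/5}<\frac12.
$$

**Small configurations.** We first show that a fixed configuration of size $n$ satisfies

$$
\Pr(\text{deficit}\ge\kappa)\le n^\kappa\,2^{-m\kappa(\kappa+1)/2}.\tag{13}
$$

Reveal the rows in the order $p-1,p-2,\dots,0$, and let $\lambda_t$ be the length of the row revealed at step $t$. As in Lemma 2, the first $t$ revealed rows form the matrix of a smaller configuration. Its cut-set bound $C_t$ satisfies $C_t\le C_{t-1}+1$ and $C_t\le\lambda_t$. The deficit thus starts at zero and rises by at most one per step.

Suppose that it first reaches $j$ at step $t_j$. The new row then lies in the span of the earlier rows. This span has dimension $C_{t_j}-j$, so its codimension in $K^{\lambda_{t_j}}$ is at least $j$.

A uniform vector of $\mathcal P_m^\lambda$ lies in a fixed subspace of $K^\lambda$ of codimension at least $j$ with probability at most $2^{-mj}$, because on that subspace some $j$ coordinates are determined by the others. This is Odlyzko's argument [17]. Multiplying these conditional bounds for $j=1,\dots,\kappa$, and summing over the at most $n^\kappa$ choices of $t_1<\dots<t_\kappa$, proves (13).

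Our choice of $\kappa$ gives $2mx\Lambda\le m\kappa^2/4$ and $\kappa\Lambda\le m\kappa^2/4$. By (13), the probability that some configuration of size at most $n_0$ has deficit at least $\kappa$ is at most

$$
2^{(2mx+\kappa)\Lambda-m\kappa(\kappa+1)/2}\le2^{-m\kappa/2}<\frac14.
$$

**Conclusion.** Some scheme avoids both events. All its critical configurations have size at most $n_0$, and hence deficit at most $\kappa-1$. By Lemmas 2 and 1, its loss is at most $\kappa-1$.

Finally, $\Lambda\le15+2\log x$, which is at most both $15\log(2x)$ and $15x$. Hence $\Lambda\le15\sqrt{x\log(2x)}$ and $\sqrt{8x\Lambda}\le\sqrt{120\,x\log(2x)}$. Therefore $\kappa-1\le15\sqrt{x\log(2x)}$. ∎
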